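# Debiasing the Lasso without the responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the bias of the Lasso can be removed by someone who has the fitted coefficients but not the responses. The question is suggested by the noiseless bootstrap of Li (2020), which reruns the Lasso on its own fitted values. Suppose that at most $s$ coefficients are nonzero, that all but $s_-\ge1$ of them are at least $t$ times the penalty level $\lambda$ in size, and that $N\gtrsim s\log p$ unlabeled covariate vectors are available. Over covariance matrices with bounded eigenvalues, we show that the minimax squared error among all functions of the Lasso fit and these covariates has order
$$\sigma^2s/n+\lambda^2\left(s_-+s/t^2+s^2/N\right).$$
One noiseless bootstrap step attains this rate, with no further tuning and no irrepresentable condition. Every estimator confined to the variables selected by the Lasso stays at order $s\lambda^2$ until $t$ reaches order $\sqrt s$. For confidence intervals, we show that the bootstrap step enlarges the admissible sparsity by a polynomial factor under the irrepresentable condition. Without that condition, the critical sparsity for the bootstrapped debiased Lasso with strong signals is $\sqrt{n/\log p}$.

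## 1 Introduction

### 1.1 Background

Consider the linear model $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has independent rows with covariance $\Sigma$, the noise level is $\sigma$, and the support $S$ of $\beta$ has at most $s$ elements. The Lasso (Tibshirani, 1996) is
$$\hat\beta\in\arg\min_b\Big\{\frac1{2n}\|y-Xb\|_2^2+\lambda\|b\|_1\Big\},\qquad \widehat S=\operatorname{supp}(\hat\beta).$$
With $\lambda\asymp\sigma\sqrt{\log p/n}$, its squared error has order $s\lambda^2$ even when the signals are very large (Bickel et al., 2009; Bellec, 2018). Least squares on $S$ has the oracle rate $\sigma^2s/n$. The difference is due to bias: van de Geer (2018) showed that the Lasso stays close to its noiseless population version.

One group of remedies solves a new problem with the full data. Concave penalties and multistage methods attain the oracle rate under restricted eigenvalue conditions once the signals exceed a constant multiple of $\lambda$ (Fan et al., 2018; Feng and Zhang, 2019).

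A second group refits on $\widehat S$. It includes least squares after the Lasso (Belloni and Chernozhukov, 2013), the relaxed Lasso (Meinshausen, 2007) and the thresholded Lasso (Zhou, 2010). Chzhen et al. (2019) study general refitting schemes, including twicing and Bregman steps, and obtain bounds of order $s\lambda^2$. Liu (2026) quantifies the prediction gain of a refinement of the Lasso.

For a single coefficient, the debiased Lasso (Zhang and Zhang, 2014) gives valid intervals when $s\log p\ll\sqrt n$. For unknown $\Sigma$ this condition is needed in the minimax sense (Cai and Guo, 2017). It can be relaxed when $\Sigma^{-1}$ is known or sparse (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). Li (2020) showed that it can also be relaxed when most signals are strong.

There is also interest in what can be done when individual data are withheld. Li, Cai and Li (2022) found the minimax rate for an analyst who has $X^Ty$ and an external reference sample of covariates. A fitted Lasso vector is another commonly released summary. We are not aware of a minimax theory for it.

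### 1.2 The noiseless bootstrap

Li (2020) computes the Lasso $\hat\beta^*$ with input $(X,X\hat\beta)$ and the same $\lambda$, and uses it to correct a modified debiased Lasso (mDB). The result is called BS-DB; both estimators are recalled in Section 2.2. The main analysis assumes the irrepresentable condition
$$\phi:=\max_{l\notin S}\|\Sigma_{S,S}^{-1}\Sigma_{S,l}\|_1<1.\tag{1}$$
It shows that the remaining bias is governed by the number of signals below a multiple of $\rho_S\lambda$. Here $\rho_S$ is the largest absolute row sum of $\Sigma_{S,S}^{-1}$, which can have order $\sqrt s$. Without (1), the bound obtained there is that of the ordinary debiased Lasso.

The bootstrap step never uses $y$. This leads to our question: **how accurately can $\beta$ be recovered from the Lasso fit and covariates alone, and does the noiseless bootstrap do as well as possible?**

#### 1.2.1 A signal that the Lasso hides

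The following population example explains the answer. Let $x_1,\dots,x_k,z$ be independent standard normal variables, and put
$$x_0=z-\rho k^{-1/2}(x_1+\dots+x_k)$$
for a small constant $\rho$ and a large $k$. Let $\beta_1,\dots,\beta_k$ be large and positive. The population Lasso estimates $\beta_0$ by soft thresholding $\beta_0-\rho\sqrt k\lambda$ at level $\lambda$. Hence all values
$$\beta_0\in[\rho\sqrt k\lambda-\lambda,\ \rho\sqrt k\lambda+\lambda]$$
are set to zero, and no refit on the selected variables can restore them.

The bootstrap starts from this zero and returns $\hat\beta_0^*=-(\rho\sqrt k-1)\lambda$. The corrected value $2\hat\beta_0-\hat\beta_0^*$ is therefore within $2\lambda$ of $\beta_0$. The position of $\beta_0$ inside the interval is lost. Hiding one signal of size $t\lambda$ takes about $t^2$ other signals, so one expects an unavoidable squared error of order $\lambda^2s/t^2$.

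### 1.3 Summary of contributions

For $0\le s_-\le s$ and $t\ge1$, let
$$\Xi(s,s_-,t)=\big\{\beta:\ \|\beta\|_0\le s,\ \ \#\{l:0<|\beta_l|<t\lambda\}\le s_-\big\}.$$

**(a)** We determine the minimax rate over this class for functions of the Lasso fit and a reference sample, and show that $2\hat\beta-\hat\beta^*$ attains it (Theorems 3.4 and 3.5). For $\lambda\asymp\sigma\sqrt{\log p/n}$ and $s\ge\log p$, the rate is
$$\frac{\sigma^2}{n}\Big\{s+\Big(s_-+\frac s{t^2}+\frac{s^2}N\Big)\log p\Big\}.\tag{2}$$
If $X$ or $\Sigma$ is available, the term $s^2/N$ disappears and the others remain. Thus signals of order $\sigma\log p/\sqrt n$ and a reference sample of order $s\log p$ are necessary and sufficient for the oracle rate. The required reference sample does not grow with $n$.

**(b)** Under (1), the BS-DB interval is valid on $\Xi(s,0,t)$ when $s\log p\ll \min\{n,t^2\sqrt n\}$. No condition on $\rho_S$ or on the sparsity of $\Sigma^{-1}$ is needed. Without the bootstrap step, coverage can tend to zero once $s\log p\gg t\sqrt n$, for $t$ up to order $\sqrt s$ (Theorems 3.6(i) and 3.7(i)).

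**(c)** Without (1), and for $t\gtrsim\sqrt{\log p}$, the BS-DB interval is valid on $\Xi(s,0,t)$ when $s\ll\sqrt{n/\log p}$. When $s\gg\sqrt{n/\log p}$, its coverage can tend to zero, even with $\phi=1$ and arbitrarily strong signals (Theorems 3.6(ii) and 3.7(ii)).

### 1.4 Notations

Let $\Sigma^n=X^TX/n$. For a positive semidefinite matrix $G$, write $\|u\|_G^2=u^TGu$. The projection onto the span of $X_A$ is $P_A$, and $P_A^\perp=I-P_A$. The indicator vector of a set $A$ is $\mathbf 1_A$, and $\mathbf 1$ is a vector of ones. We write $x^\pm=\max(\pm x,0)$ coordinatewise. Generic positive constants $c,C$ depend only on $M$ and $K$ in Conditions 3.1 and 3.2.

### 1.5 Organization

Section 2 defines the estimators. Section 3 states the results, and Section 4 discusses their scope. The theorems are proved in Section 5 and the lemmas in the Appendix.

## 2 Bootstrapping the Lasso from its output

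### 2.1 The procedure for estimation

For a positive semidefinite matrix $G$, define the noiseless Lasso map
$$T_G(b)\in\arg\min_v\Big\{\tfrac12\|v-b\|_G^2+\lambda\|v\|_1\Big\}.$$
Any measurable choice of minimizers is allowed.

1. Choose $G$. It may be $\Sigma^n$, the Gram matrix $\tilde X^T\tilde X/N$ of a reference sample $\tilde X\in\mathbb R^{N\times p}$, or $\Sigma$. Put $N_G=n$, $N$ or $\infty$, respectively.
2. Compute $\hat\beta^*=T_G(\hat\beta)$.
3. Return $\tilde\beta=2\hat\beta-\hat\beta^*$.

For $G=\Sigma^n$, Step 2 is the bootstrap of Li (2020). Step 3 is the usual bootstrap bias correction. In an orthogonal design, $\tilde\beta$ reduces to the firm thresholding rule of Gao and Bruce (1997).

### 2.2 The procedure for confidence intervals

We recall the construction of Li (2020) for unknown $\Sigma$. Fix $j$. For a set $A\not\ni j$, let $v_A=X\kappa^A$, where
$$\kappa^A\in\arg\min\Big\{\frac1{2n}\|X\kappa\|_2^2+\lambda_j\sum_{l\notin A\cup\{j\}}|\kappa_l|\ :\ \kappa_j=1\Big\}.\tag{3}$$
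Put $\widehat A=\widehat S\setminus\{j\}$, $v=v_{\widehat A}$ and $\hat w_j=nv/\langle X_j,v\rangle$. With $G=\Sigma^n$, the two estimators can be written as
$$\hat\beta_j^{(mDB)}=\hat\beta_j+\frac{\langle\hat w_j,y-X\hat\beta\rangle}n,\qquad
\hat\beta_j^{(BS\text{-}DB)}=\tilde\beta_j+\frac{\langle\hat w_j,y-X\tilde\beta\rangle}n.\tag{4}$$
These estimators do use $y$. Each is the center of a normal interval with standard error $\hat\sigma\|\hat w_j\|_2/n$, where $\hat\sigma/\sigma\to1$ in probability.

## 3 Theoretical properties

Fix constants $M>1$ and $K\ge1$.

**Condition 3.1 (Design).** The rows of $X$ and $\tilde X$ are i.i.d. copies of a centered vector $x$ with covariance $\Sigma$. The eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $\|\Sigma^{-1/2}x\|_{\psi_2}\le K$.

**Condition 3.2 (Errors).** The $\epsilon_i$ are i.i.d., independent of $(X,\tilde X)$, with mean zero, variance $\sigma^2$ and $\|\epsilon_i\|_{\psi_2}\le K\sigma$.

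**Condition 3.3 (Tuning).** We have $2\le s\le p$ and, for a sufficiently large constant $C_1$,
$$C_1\sigma\sqrt{\log p/n}\le\lambda\le\sigma/\sqrt s.$$

In particular, $n\ge C_1^2s\log p$. We speak of the *Gaussian model* when both $x$ and $\epsilon$ are Gaussian.

### 3.1 Preliminary lemmas

The lemmas in this subsection are deterministic. Put $\mu=2M$. For an integer $d$, call a positive semidefinite matrix $G$ *$d$-regular* if
$$\mu^{-1}\|u\|_2^2\le\|u\|_G^2\le\mu\|u\|_2^2\quad\text{whenever }\|u\|_1\le\sqrt d\,\|u\|_2 .$$
This covers all $d$-sparse vectors $u$. The matrix $\Sigma$ is $d$-regular for every $d$.

**Lemma 3.1 (One step).** The map $T_G$ is nonexpansive for $\|\cdot\|_G$. Suppose that $G$ is $d$-regular, $\|b\|_0\le k$ and $4\mu^2k<d$. Let $\lambda z=G(b-T_Gb)$. Then
$$\|b-T_Gb\|_2\le\mu\sqrt k\,\lambda,\qquad \|T_Gb\|_0\le\#\{l:|z_l|\ge1/2\}\le4\mu^2k.$$

The next lemma takes the place of the irrepresentable condition.

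**Lemma 3.2 (Two steps).** Let $G$ be any positive semidefinite matrix and $b$ any vector. Put $b^1=T_Gb$, $b^2=T_Gb^1$ and $e=2b^1-b^2-b$. Let
$$B=\{l\in\operatorname{supp}(b):\ b_lb^1_l\le0\ \text{ or }\ b_lb_l^2\le0\}.$$
Then
$$\|e\|_G^2\le2\lambda\|e_B\|_1,\qquad \|b_B\|_2\le\|b-b^1\|_2+\|b^1-b^2\|_2 .$$

**Lemma 3.3 (Stability).** Let $G$ be $d$-regular. Let $\hat b$ minimize $\frac12\|v\|_G^2-r^Tv+\lambda\|v\|_1$, and put $\lambda\hat z=r-G\hat b$. Take any $b^0$, any $z^0\in\partial\|b^0\|_1$, and a set $E\supseteq\{l:|z_l^0|\ge1/2\}$ with $\mu^2|E|<d$. If $\xi=r-Gb^0-\lambda z^0$ satisfies $\|\xi\|_\infty\le\lambda/4$, then
$$\|\hat b-b^0\|_2\le\mu\|\xi_E\|_2,\qquad \lambda\|(\hat z-z^0)_E\|_2\le(1+\mu)\|\xi_E\|_2,$$
$$|\operatorname{supp}(\hat b)\setminus E|\le16\mu^2\|\xi_E\|_2^2/\lambda^2\le\mu^2|E|.$$

Lemma 3.1 uses standard arguments (Zhang and Huang, 2008; Bickel et al., 2009). Lemma 3.3 is a deterministic form of the comparison with the noiseless Lasso in van de Geer (2018).

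### 3.2 Illustration of the bias correction

Lemma 3.3 places $\hat\beta$ within order $\sigma\sqrt{s/n}$ of $T_\Sigma\beta$. The bias of $\tilde\beta$ is then essentially the vector $e$ of Lemma 3.2, with $b=\beta$ and $G=\Sigma$. False positives do not enter the bound on $e$. Each signal that loses its sign costs order $\lambda^2$, however large that signal is.

The signals that lose their signs have total squared size $O(s\lambda^2)$. Their number is therefore at most
$$m(\beta)=\max\big\{|B|:\ B\subseteq S,\ \|\beta_B\|_2^2\le C_0s\lambda^2\big\},\qquad C_0=9\mu^4 .\tag{5}$$
This count depends on $\Sigma$ only through $M$. It satisfies
$$m(\beta)\le s_-+\lfloor C_0s/t^2\rfloor\qquad\text{for }\beta\in\Xi(s,s_-,t).\tag{6}$$

### 3.3 Main theorems

**Theorem 3.4 (Error of the noiseless bootstrap).** Assume Conditions 3.1–3.3 and $N_G\ge C_1^2s\log p$. For every $\beta$ with $\|\beta\|_0\le s$, there is an event $\Omega$ of probability at least $1-C/p$ such that
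$$\mathbb E\big[\|\tilde\beta-\beta\|_2^2\,1_\Omega\big]\le C\Big\{\frac{\sigma^2s}n+\lambda^2m(\beta)+\frac{\lambda^2s^2}{N_G}\Big\}.$$

For $G=\Sigma^n$, the last term is at most the first, since $s\lambda^2\le\sigma^2$.

For the lower bounds, put $\rho=(1-M^{-1/2})/2$, $c_0=\rho^2/5$ and
$$r_0=\frac{\sigma^2s}n+\lambda^2\big(s_-+\lfloor c_0s/t^2\rfloor\big).$$
The estimators below may be randomized and may depend on $(\lambda,\sigma,s,s_-,t)$.

**Theorem 3.5 (Lower bounds).** Assume the Gaussian model and Condition 3.3. Let $p$ exceed a sufficiently large constant, and let $N\ge1$. Take suprema over $\beta\in\Xi(s,s_-,t)$ and over $\Sigma$ with eigenvalues in $[1/M,M]$.

(i) Every function $\check\beta$ of $(\hat\beta,X,\tilde X,\Sigma)$ satisfies
$$\sup\mathbb P\big(\|\check\beta-\beta\|_2^2\ge cr_0\big)\ge1/5.$$

(ii) Every function $\check\beta$ of $(\hat\beta,\tilde X)$ satisfies
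$$\sup\mathbb P\Big(\|\check\beta-\beta\|_2^2\ge c\big\{r_0+\lambda^2s\min(1,s/N)\big\}\Big)\ge1/5.$$

(iii) Suppose $t^2\le c_0s$. Every estimator $\check\beta$ with $\operatorname{supp}(\check\beta)\subseteq\widehat S$, even one that uses $y$, satisfies
$$\sup\mathbb P\big(\|\check\beta-\beta\|_2^2\ge cs\lambda^2\big)\ge1-C/p.$$

All three bounds remain true when the suprema are restricted to $\phi=0$.

By (6), the upper and lower bounds differ only in constants, one of which is inside the integer part. That constant is immaterial if $s_-\ge1$ or $\lambda^2\lesssim\sigma^2s/n$. This proves the rate in the abstract and (2). The estimator $\tilde\beta$ attains it without knowing $s$, $s_-$, $t$ or $\sigma$.

Part (i) covers iterated bootstraps of any depth and the parametric bootstrap with known $\sigma$. None of them improves the order attained by one noiseless step.

Part (i) also measures the information that the Lasso discards. With the full data, concave methods attain the oracle rate on $\Xi(s,0,t)$ for a large constant $t$. In the setting of (2), an analyst who has only the Lasso fit and the design needs signals larger by a factor of exactly order $\sqrt{\log p}$. By part (iii), refitting on $\widehat S$ needs a factor of order at least $\sqrt s$.

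### 3.4 Confidence intervals with and without the irrepresentable condition

In this subsection, $p\to\infty$, $s\log p=o(n)$, and
$$\lambda=C_1\sigma\sqrt{\log p/n},\qquad\lambda_j=C_1\sqrt{\log p/n}\tag{7}$$
for a fixed, sufficiently large $C_1$. Statements hold along arbitrary sequences of parameters. Define
$$\mathcal T=\frac{\hat\beta_j^{(BS\text{-}DB)}-\beta_j}{\sigma\|\hat w_j\|_2/n}.$$

**Theorem 3.6 (Expansion of BS-DB).** Assume Conditions 3.1 and 3.2 with Gaussian errors. Then $\mathcal T=(1+o_P(1))\zeta+\mathrm{rem}$, where $\zeta\sim N(0,1)$ and the remainder can be bounded as follows.

(i) If the design is Gaussian, $\phi\le1-\nu$ for a constant $\nu>0$, and $C_1$ is large enough depending also on $\nu$, then
$$\mathrm{rem}=O_P\big(m(\beta)\log p/\sqrt n\big).$$

(ii) With no condition on $\phi$,
$$\mathrm{rem}=O_P\Big(s\sqrt{\log p/n}+\sqrt{s\,m(\beta)}\,\log p/\sqrt n\Big).$$

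Part (i) is informative even when every signal is below $\rho_S\lambda$, in which case Li (2020) counts all of them as weak. It also dispenses with the sparsity condition on $\Sigma^{-1}$ used there for asymptotic normality. Since $m(\beta)\le s$, part (ii) is never worse than the order $s\log p/\sqrt n$ obtained there without (1).

**Theorem 3.7 (Failure of coverage).** Consider the Gaussian model with $p\ge2s+1$. In each case below, $\Sigma$ can be taken to satisfy Condition 3.1.

(i) Suppose $1\le t^2\le c_0s$ and $s\log p/(t\sqrt n)\to\infty$. There are parameters with $\beta\in\Xi(s,0,t)$ and $\phi\to0$ for which the coverage of the mDB interval tends to zero.

(ii) Suppose $s\sqrt{\log p/n}\to\infty$. For any sequence $t$, there are parameters with $\beta\in\Xi(s,0,t)$, $m(\beta)=0$ and $\phi=1$ for which the coverage of the BS-DB interval tends to zero.

For example, let $p=n^2$, $s\asymp n^{0.8}$ and $t=n^{0.2}$, with $\phi\le1-\nu$. Then BS-DB is valid on all of $\Xi(s,0,t)$, while mDB is not.

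The two estimators in (4) coincide whenever $\operatorname{supp}(\hat\beta^*)\subseteq\widehat S$, because $X_{\widehat A}^T\hat w_j=0$. So the whole benefit of the bootstrap step comes from variables that it selects and the Lasso does not. The inclusion $\operatorname{supp}(\hat\beta^*)\subseteq\widehat S$ appears in the statement of Lemma 3.2 of Li (2020), and the example shows that it can fail. The proof given there establishes $\operatorname{supp}(\hat\beta^*)\subseteq S$.

## 4 Discussion

After the best possible correction, a Lasso fit leaves a squared error of order $\lambda^2$ for each signal that it can hide. One noiseless bootstrap step removes the rest of the shrinkage bias, up to constants, and a reference sample of order $s\log p$ is enough to run it.

Several cases are not settled here. We take $\lambda$ above a large multiple of $\sigma\sqrt{\log p/n}$, which need not cover cross-validated choices. For $N\ll s\log p$, we prove only the lower bound. The reference-sample lower bound uses large coefficients and might change under a tight constraint on $\|\beta\|_2$. Finally, Theorem 3.7(ii) shows that the first term of Theorem 3.6(ii) is needed, but we have not shown this for the second.

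## 5 Proofs of the main theorems

### 5.1 Proof of Theorem 3.4

Define the nonrandom quantities
$$b^1=T_\Sigma\beta,\quad b^2=T_\Sigma b^1,\quad\lambda z^1=\Sigma(\beta-b^1),\quad\lambda z^2=\Sigma(b^1-b^2),$$
and let $E=\{l:\max(|z_l^1|,|z_l^2|)\ge1/2\}$. Two applications of Lemma 3.1 give
$$\|\beta-b^1\|_2\le\mu\sqrt s\lambda,\qquad\|b^1-b^2\|_2\le2\mu^2\sqrt s\lambda,\qquad|E|\le Cs .$$

*Bias.* The set $B$ of Lemma 3.2 satisfies $\|\beta_B\|_2\le3\mu^2\sqrt s\lambda$, so $|B|\le m(\beta)$. The same lemma gives $\|e\|_2^2/\mu\le2\lambda\sqrt{|B|}\,\|e\|_2$. Therefore
$$\|2b^1-b^2-\beta\|_2\le2\mu\lambda\sqrt{m(\beta)} .\tag{8}$$

*Fluctuations.* Put
$$\xi^1=X^T\epsilon/n+(\Sigma^n-\Sigma)(\beta-b^1),\qquad\xi^2=(G-\Sigma)(b^1-b^2).$$
Each coordinate of $\xi^1$ is an average of $n$ centered i.i.d. variables with sub-exponential norm at most $C(\sigma+\sqrt s\lambda)\le C\sigma$. Each coordinate of $\xi^2$ is an average of $N_G$ such variables with norm at most $C\sqrt s\lambda$, or is zero if $G=\Sigma$. Hence
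$$\mathbb E\|\xi_E^1\|_2^2\le C\sigma^2s/n,\qquad\mathbb E\|\xi_E^2\|_2^2\le C\lambda^2s^2/N_G .\tag{9}$$

Let $\Omega$ be the event that $\|\xi^1\|_\infty$ and $\|\xi^2\|_\infty$ are at most $\lambda/4$, and that $\Sigma^n$ and $G$ are $d$-regular, where $d$ is a sufficiently large constant multiple of $s$. For large $C_1$, Bernstein's inequality and Lemma A.1 give $\mathbb P(\Omega)\ge1-C/p$.

On $\Omega$, apply Lemma 3.3 with matrix $\Sigma^n$, $r=X^Ty/n$ and $(b^0,z^0)=(b^1,z^1)$. This gives
$$\|\hat\beta-b^1\|_2\le\mu\|\xi_E^1\|_2,\qquad|\widehat S\setminus E|\le16\mu^2\|\xi^1_E\|_2^2/\lambda^2,\qquad|\widehat S|\le Cs .\tag{10}$$
Apply it again with matrix $G$, $r=Gb^1$ and $(b^0,z^0)=(b^2,z^2)$ to get $\|T_Gb^1-b^2\|_2\le\mu\|\xi_E^2\|_2$.

By (10) and Lemma 3.1, the vectors $\hat\beta$, $b^1$, $T_G\hat\beta$ and $T_Gb^1$ are all $Cs$-sparse. Nonexpansiveness and regularity then give $\|T_G\hat\beta-T_Gb^1\|_2\le\mu\|\hat\beta-b^1\|_2$. Consequently
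$$\|\tilde\beta-(2b^1-b^2)\|_2\le(2+\mu)\mu\|\xi^1_E\|_2+\mu\|\xi_E^2\|_2 .$$
Combining this with (8) and (9) proves the theorem. ∎

### 5.2 Proof of Theorem 3.5

We use Assouad's argument in the following form. Let $\omega$ be uniform on $\{\pm1\}^q$. Suppose that the laws of the data at neighboring values of $\omega$ have Kullback–Leibler divergence at most $1/8$. Then every randomized estimator $\hat\omega\in\mathbb R^q$ satisfies
$$\mathbb P\big(\|\hat\omega-\omega\|_2^2\ge q/8\big)\ge2/7 .\tag{11}$$
Indeed, by Pinsker's inequality each sign is wrong with probability at least $3/8$. The number of wrong signs is at most $q$ and has mean at least $3q/8$, which gives (11).

Let $Z$ be an $n\times p$ standard Gaussian matrix. Below, unspecified columns are $X_l=Z_l$, and unspecified coefficients are zero. Every design has the form $X=Z(I+D)$ with $\|D\|_{\rm op}\le2\rho$. The eigenvalues of $\Sigma$ therefore lie in $[(1-2\rho)^2,(1+2\rho)^2]\subseteq[1/M,M]$. In this subsection $X_{S^c}$ is always independent of $X_S$, so $\phi=0$. It suffices to prove each term of the lower bounds separately.

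**Step 1: noise.** Take $X=Z$ and $\beta_l=t\lambda+\sigma(1+\omega_l)/(4\sqrt n)$ for $l\le s$. Neighboring laws of the full data have divergence $1/8$. So (11) gives the term $\sigma^2s/n$.

**Step 2: hidden signals.** Let $k\ge0$ and $q\ge1$ be integers with $q(k+1)\le s$. Choose disjoint sets $H$ and $A_h$, $h\in H$, with $|H|=q$ and $|A_h|=k$. Let $A=\bigcup_hA_h$. For $h\in H$ and $i\in A_h$, set
$$X_h=Z_h-\frac\rho{\sqrt k}Z_{A_h}\mathbf 1,\qquad
\beta_h=\lambda\Big(\frac{n\rho\sqrt k}{n-|A|}+\frac{\omega_h}4\Big),\qquad
\beta_i=L+\frac{\rho\beta_h}{\sqrt k},\tag{12}$$
where $L\ge t\lambda$ is chosen below. If $k=0$, this means $X=Z$ and $\beta_h=\lambda\omega_h/4$. In all cases
$$y=LZ_A\mathbf 1+\eta,\qquad\eta=Z_H\beta_H+\epsilon,\qquad\|\beta_H\|_2^2\le2q(k+1)\lambda^2\le2\sigma^2 .$$

We claim that, with probability at least $1-C/p$, the Lasso equals
$$\bar\beta_A=(Z_A^TZ_A)^{-1}(Z_A^Ty-n\lambda\mathbf 1),\qquad\bar\beta_{A^c}=0 .\tag{13}$$
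The vector $\bar\beta_A-L\mathbf 1$ does not depend on $L$. We can therefore choose $L$ so that $\bar\beta_A>0$ with probability at least $1-1/p$ for every $\omega$. The residual is
$$R=y-X\bar\beta=P_A^\perp\eta+n\lambda Z_A(Z_A^TZ_A)^{-1}\mathbf 1,$$
and $X_A^TR/n=\lambda\mathbf 1$.

Condition on $Z_A$, on the event $Z_A^TZ_A\succeq nI/2$, which has probability at least $1-C/p$. Let $l\notin A$. After a rotation, $Z_l^TP_A^\perp\eta$ is a sum of $n-|A|$ i.i.d. variables with mean $\beta_l$ and sub-exponential norm at most $C\sigma$. The variable $\lambda Z_l^TZ_A(Z_A^TZ_A)^{-1}\mathbf 1$ is centered Gaussian with variance at most $2\lambda^2|A|/n\le2\sigma^2/n$. So, with probability at least $1-C/p$,
$$\max_{l\notin A}\Big|\frac{Z_l^TR}n-\Big(1-\frac{|A|}n\Big)\beta_l\Big|\le C\sigma\sqrt{\frac{\log p}n}\le\frac\lambda4 .\tag{14}$$
Since $X_h^TR/n=Z_h^TR/n-\rho\sqrt k\lambda$, it follows that $\|X_{A^c}^TR/n\|_\infty\le\lambda/2$. The KKT conditions hold, strictly outside $A$, and $X_A$ has full rank. This proves the claim.

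Outside an event of probability $C/p$, an estimator in part (i) thus agrees with a function of $(Z,\tilde X,Z_A^Ty)$. For these data, neighboring laws have divergence
$$\frac{(\lambda/2)^2\,\mathbb E\|P_AZ_h\|_2^2}{2\sigma^2}=\frac{|A|\lambda^2}{8\sigma^2}\le\frac18 .$$
By (11), the squared error is at least $q\lambda^2/128$ with probability at least $2/7-C/p$.

Taking $k=0$ and $q=s_-$ gives the term $\lambda^2s_-$. Next take
$$k=\lceil4t^2/\rho^2\rceil,\qquad q=\lfloor c_0s/t^2\rfloor .\tag{15}$$
Then $k+1\le t^2/c_0$, so $q(k+1)\le s$. Also $\beta_h\ge(2t-1/4)\lambda\ge t\lambda$, so $\beta\in\Xi(s,0,t)$. This gives the remaining term of (i). In both cases there is nothing to prove if $q=0$.

For (iii), use (15) again. Since $\widehat S=A$ with probability at least $1-C/p$, an estimator supported on $\widehat S$ has squared error at least $\|\beta_H\|_2^2\ge qt^2\lambda^2\ge c_0s\lambda^2/2$.

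**Step 3: the reference sample.** Let $A$ and $H$ be disjoint sets of size $q=\lfloor s/2\rfloor$, and let $S=A\cup H$. For $h\in H$, set
$$X_h=Z_h-\delta\omega_hq^{-1/2}Z_A\mathbf 1,\qquad\delta=\frac{\rho}{2\sqrt{\max(N,q)}} .$$
Neighboring laws of $\tilde X$ have divergence $2N\delta^2\le1/8$. Inverting the triangular map that defines the design gives
$$(\Sigma^{-1}\mathbf 1_S)_H=\mathbf 1+\delta\sqrt q\,\omega .\tag{16}$$

Let $\beta^0=L_0\mathbf 1_S$, with $L_0\ge t\lambda$ sufficiently large. Then $T_\Sigma\beta^0=\beta^0-\lambda\Sigma^{-1}\mathbf 1_S$. Let $U$ be the error of the Lasso at $\beta^0$. Use Lemma A.2, Markov's inequality and the first bounds in (9) and (10), none of which involves $N$. They give an event $\mathcal E$ of probability at least $0.97$ on which the KKT inequalities are strict outside $S$ and
$$U_{S^c}=0,\qquad\|U+\lambda\Sigma^{-1}\mathbf 1_S\|_2\le C_2\sigma\sqrt{s/n},\qquad\|U\|_\infty<L_0 .$$
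Here $C_2$ depends only on $M$ and $K$.

Now let $\beta=\beta^0+V$, where $V$ is uniform on $[0,L]^S$ and independent of everything else. On $\mathcal E$, the Lasso at $\beta$ with the same $(X,\epsilon)$ is $\beta+U$, because the residual and the signs are unchanged. Write the estimator as $\check\beta=\hat\beta+f(\hat\beta,\tilde X)$. On $\mathcal E$, its error is
$$f(\beta^0+V+U,\tilde X)+U.$$

Given all the other variables, the laws of $V+U$ and $V$ differ by at most $sL_0/L$ in total variation on $\mathcal E$. Take $L=100sL_0$. For every $x>0$,
$$\mathbb P(\|\check\beta-\beta\|_2\ge x)\ge\mathbb P\Big(\|f(\beta^0+V,\tilde X)-\lambda\Sigma^{-1}\mathbf 1_S\|_2\ge x+C_2\sigma\sqrt{s/n}\Big)-0.04 .$$
The vector $f(\beta^0+V,\tilde X)$ is a randomized function of $\tilde X$. By (11) and (16), the norm on the right is at least $x_0=\lambda\delta q/\sqrt8$ with probability at least $2/7$. Note that $x_0^2\asymp\lambda^2s\min(1,s/N)$.

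If $x_0\ge2C_2\sigma\sqrt{s/n}$, take $x=x_0/2$. Otherwise Step 1 already gives a lower bound of order $x_0^2$. This proves (ii). ∎

### 5.3 Proof of Theorem 3.6

Put $\tilde u=\tilde\beta-\beta$ and $m=m(\beta)$. We work on the events of Section 5.1 and Lemma A.3, whose probability tends to one. By (4),
$$\mathcal T=\frac{v^T\epsilon-v^TX_{-j}\tilde u_{-j}}{\sigma\|v\|_2}.$$
Let $A_0\not\ni j$ be a nonrandom set with at most $s$ elements. Since $v_{A_0}$ depends only on $X$, the variable $\zeta=v_{A_0}^T\epsilon/(\sigma\|v_{A_0}\|_2)$ is standard normal. (If $v_{A_0}=0$, use any fixed direction instead.) By Lemma A.3, $\|v_{A_0}\|_2/\|v\|_2=1+O(\sqrt s\lambda_j)\to1$. The same lemma gives
$$|\mathrm{rem}|\le\frac{C|(v-v_{A_0})^T\epsilon|}{\sigma\sqrt n}+\frac{C\sqrt n\,\lambda_j\|\tilde u_{\widehat S^c}\|_1}\sigma .\tag{17}$$

Let $\pi(A)\in(0,1]$ be nonrandom weights on the sets $A\not\ni j$, with $\sum_A\pi(A)\le3$. Conditionally on $X$, a Gaussian union bound shows that, with probability at least $1-6\exp(-x)$, all such sets satisfy
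$$|(v_A-v_{A_0})^T\epsilon|\le\sigma\|v_A-v_{A_0}\|_2\sqrt{2x+2\log(1/\pi(A))}.$$
Hence the first term of (17) is at most
$$O_P(1)\,\lambda_j\,|\widehat A\triangle A_0|^{1/2}\big\{1+\log(1/\pi(\widehat A))\big\}^{1/2}.\tag{18}$$

**(i)** Let $b\in\mathbb R^S$ be the least squares estimator on $S$, and let $G=\Sigma^n_{S,S}$. Almost surely $b$ has no zero entries, and $\|b-\beta_S\|_\infty\le\lambda$ with probability tending to one. On the event of Lemma A.2, both $\hat\beta$ and $\hat\beta^*$ vanish outside $S$, with $\hat\beta_S=T_Gb$ and $\hat\beta_S^*=T_G\hat\beta_S$. The KKT conditions bound both $\|b-\hat\beta_S\|_2$ and $\|\hat\beta_S-\hat\beta_S^*\|_2$ by $\mu\sqrt s\lambda$.

Apply Lemma 3.2 in $\mathbb R^S$. Its set $B$ contains $S\setminus\widehat S$ and satisfies $\|\beta_B\|_2\le(1+2\mu)\sqrt s\lambda$. Thus $|B|\le m$ and $\|\tilde\beta_S-b\|_2\le2\mu\lambda\sqrt m$. It follows that
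$$\|\tilde u_{\widehat S^c}\|_1\le\|\tilde u_B\|_1\le(2\mu+1)m\lambda .$$
Choose $A_0=S\setminus\{j\}$ and $\pi(A)=p^{-|A\triangle A_0|}$. These weights sum to at most $(1+1/p)^p\le3$, and $|\widehat A\triangle A_0|\le m$. By (18), both terms of (17) are $O_P(m\log p/\sqrt n)$.

**(ii)** Choose $A_0=\emptyset$ and $\pi(A)=2^{-|E|}p^{-|A\setminus E|}$, with $E$ as in Section 5.1. These weights also sum to at most $3$. By (9) and (10), $|\widehat S\setminus E|=O_P(s/\log p)$. So $\log(1/\pi(\widehat A))=O_P(s)$, and (18) is $O_P(s\lambda_j)$.

The vector $\tilde u$ is $Cs$-sparse, so Theorem 3.4 gives $\|\tilde u\|_1=O_P(\sigma s/\sqrt n+\lambda\sqrt{sm})$. Substituting in (17) completes the proof. ∎

### 5.4 Proof of Theorem 3.7

In both constructions $\beta_j=0$, and $X_j$ is weakly correlated with many other covariates, as in the lower bound of Cai and Guo (2017). Assertions about random quantities hold with probability tending to one.

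**(i)** Use (12) and (15) with $\omega=\mathbf 1$ and $j\notin A\cup H$. Replace the $j$th column by
$$X_j=Z_j+gZ_H\mathbf 1,\qquad g=\min\Big\{\frac{\lambda_j}2,\ \frac{(\log p)^{-1/4}}{qt}\Big\}.$$
Since $g\sqrt q\to0$, we still have $\|D\|_{\rm op}\le2\rho$. Moreover $\phi=gq(1+\rho\sqrt k)\le Cgqt\to0$. By (14),
$$|X_j^TR|/n\le\lambda/4+Cgqt\lambda<\lambda .$$
So the Lasso is still (13), and $\widehat S=A$.

For $l\notin A\cup\{j\}$, Bernstein's inequality gives
$$|X_l^TP_A^\perp X_j|/n=|Z_l^TP_A^\perp X_j|/n\le g+C\sqrt{\log p/n}\le\lambda_j .$$
The KKT conditions of (3) therefore give $v=P_A^\perp X_j$, and $\|v\|_2^2/n\to1$ in probability.

The standardized mDB estimator is $v^T\eta/(\sigma\|v\|_2)$. After a rotation, its numerator is a sum of $n-|A|$ i.i.d. variables with mean $g\mathbf 1^T\beta_H\ge gqt\lambda$ and variance $O(\sigma^2)$. Since $qt\ge c_0s/(2t)$,
$$\frac{\sqrt n\,gqt\lambda}\sigma\ge c\min\Big\{\frac{s\log p}{t\sqrt n},\ (\log p)^{1/4}\Big\}\to\infty .$$
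The standardized estimator thus tends to $+\infty$ in probability.

**(ii)** Let $k=\lceil\rho^{-2}\rceil$ and $q=\min\{\lfloor s/k\rfloor,\lfloor\sqrt n(\log p)^{-1/4}\rfloor\}$. Then $q\lambda_j\to\infty$, $q=o(\sqrt n)$ and $q\log p=o(n)$. Choose $H$ and $A_h$ as in Step 2 of Section 5.2. Put $S=\bigcup_hA_h$ and $F=S\cup H$, with $j\notin F$. For a sufficiently large $L$, set
$$X_h=Z_h+k^{-1}Z_{A_h}\mathbf 1,\qquad X_j=Z_j+gZ_H\mathbf 1,\qquad g=\lambda_j/2,\qquad\beta=L\mathbf 1_S .$$
Then $\|D\|_{\rm op}\le2\rho$, $\phi=1$, $m(\beta)=0$ and $\Sigma\mathbf 1_S=\mathbf 1_F$. The null variables in $H$ lie exactly on the boundary of selection.

Let $W=Z_F^T\epsilon/n$, $\Delta=Z_F^TZ_F/n-I$ and $a=\lambda q/\sqrt n$. Then
$$\|W\|_\infty\le\lambda/4,\qquad\|W\|_2=O_P(\sigma\sqrt{q/n}),\qquad\|\Delta\|_{\rm op}=O_P(\sqrt{q/n}).$$
Also $a=o(\lambda)$ and $a=o(\sigma\sqrt{q/n})$. For vectors, $O_P(a)$ refers to the Euclidean norm.

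*The Lasso.* Define $b^0$, supported on $F$, by
$$X(b^0-\beta)=Z_F\theta,\qquad\theta_S=W_S-\lambda\mathbf 1,\quad\theta_H=W_H^+ .$$
Then $b_S^0>0$ and $b_H^0=W_H^+$. A subgradient at $b^0$ is given by $z_S^0=\mathbf 1$, $z_H^0=\mathbf 1-W_H^-/\lambda$ and $z^0_{F^c}=0$. The residual $R^0=\epsilon-Z_F\theta$ satisfies
$$Z_F^TR^0/n=(\lambda\mathbf 1,\,-W_H^-)-\Delta\theta,\qquad\Delta\theta=O_P(a).$$
Hence $\xi=X^TR^0/n-\lambda z^0$ has $\xi_F=O_P(a)$.

For $l\notin F$, the column $Z_l$ is independent of $R^0$, so $\max_{l\notin F}|Z_l^TR^0|/n\le\lambda/8$. The additional term in $\xi_j$ is $g\mathbf 1^TZ_H^TR^0/n=O_P(gq\sigma/\sqrt n)=O_P(a)$. Thus $\|\xi\|_\infty\le\lambda/4$.

Lemma 3.3 with $E=F$ now gives $\hat\beta=b^0+O_P(a)$ and $|\widehat S\setminus F|=o_P(1)$. It also shows that the Lasso subgradient $\hat z$ is positive on $F$. Hence $S\subseteq\widehat S\subseteq F$ and $\hat\beta\ge0$.

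*The bootstrap.* Apply Lemma 3.3 with $r=\Sigma^n\hat\beta$, reference point $\hat\beta-\lambda\mathbf 1_S$, subgradient $\mathbf 1_F$ and $E=F$. Now $\xi=\lambda(\Sigma^n-\Sigma)\mathbf 1_S$, so $\xi_F=O_P(a)$ and $\|\xi\|_\infty=o_P(\lambda)$. Hence $\hat\beta^*$ is supported on $F$, and it and its subgradient $\hat z^*$ satisfy
$$\hat\beta^*=\hat\beta-\lambda\mathbf 1_S+O_P(a),\qquad\lambda(\hat z_F^*-\mathbf 1)=O_P(a).$$
It follows that $\tilde\beta_j=0$ and
$$\tilde R:=y-X\tilde\beta=\epsilon-Z_F\tilde\theta,\qquad\tilde\theta=(W_S,W_H^+)+O_P(a).$$
Therefore $Z_H^T\tilde R/n=-W_H^-+O_P(a)$ and $Z_j^T\tilde R/n=O_P(\sigma/\sqrt n+\sigma q/n)$. Together these give
$$X_j^T\tilde R/n=-g\mathbf 1^TW_H^-+O_P\big(g\sqrt q\,a+\sigma/\sqrt n\big).\tag{19}$$

*The correction score.* The matrices $X_{\widehat S}$ and $Z_{\widehat S}$ have the same span, and
$$\|P_{\widehat S}X_j\|_2\le\|P_FX_j\|_2=O_P(g\sqrt{nq}).$$
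For $l\notin\widehat S$, the norm $\|P_{\widehat S}Z_l\|_2$ is at most that of the projection of $Z_l$ onto the span of $Z_{F\setminus\{l\}}$. By a chi-square bound, this is $O_P(\sqrt{q+\log p})$ uniformly in $l$. Thus, for all $l\notin\widehat S\cup\{j\}$,
$$\frac{|X_l^TP_{\widehat S}^\perp X_j|}n=\frac{|Z_l^TP_{\widehat S}^\perp X_j|}n\le g+C\sqrt{\frac{\log p}n}+O_P\Big(g\sqrt{\frac{q(q+\log p)}n}\Big)\le\lambda_j .$$
So $v=P_{\widehat S}^\perp X_j$, and $\|v\|_2^2/n\to1$ in probability.

*Conclusion.* We have $X_{\widehat S}^T\tilde R/n=\lambda(\hat z-\hat z^*)_{\widehat S}=O_P(a)$, since $\hat z_{\widehat S}=\mathbf 1$. Hence $\|P_{\widehat S}\tilde R\|_2=O_P(\sqrt n\,a)$ and $X_j^TP_{\widehat S}\tilde R/n=O_P(g\sqrt q\,a)$.

Given $\epsilon$, the entries of $W_H$ are i.i.d. $N(0,\|\epsilon\|_2^2/n^2)$. So $\mathbf 1^TW_H^-=(1+o_P(1))q\sigma/\sqrt{2\pi n}$, which dominates $\sqrt q\,a$. By (19),
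$$\mathcal T=\frac{v^T\tilde R}{\sigma\|v\|_2}=-(1+o_P(1))\frac{q\lambda_j}{2\sqrt{2\pi}}+O_P(1)\longrightarrow-\infty$$
in probability. ∎

## References

- Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
- Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli* 28.
- Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19.
- Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
- Chzhen, E., Hebiri, M. and Salmon, J. (2019). On Lasso refitting strategies. *Bernoulli* 25.
- Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* 46.
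- Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. *Ann. Statist.* 47.
- Gao, H.-Y. and Bruce, A. G. (1997). WaveShrink with firm shrinkage. *Statist. Sinica* 7.
- Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.
- Li, S. (2020). Debiasing the debiased Lasso with bootstrap. *Electron. J. Stat.* 14. arXiv:1711.03613.
- Li, S., Cai, T. T. and Li, H. (2022). Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727.
- Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer.
- Liu, G. (2026). Prediction suboptimality of the Lasso in sparse linear regression. arXiv:2601.10100.
- Meinshausen, N. (2007). Relaxed Lasso. *Comput. Statist. Data Anal.* 52.
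- Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. *J. R. Stat. Soc. B* 58.
- van de Geer, S. (2018). On tight bounds for the Lasso. *J. Mach. Learn. Res.* 19.
- Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.
- Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* 36.
- Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
- Zhou, S. (2010). Thresholded Lasso for high dimensional variable selection and statistical estimation. arXiv:1002.1583.

## Appendix A: Proofs of the lemmas

### A.1 Some technical lemmas

If $G$ is $d$-regular and $|J|\le d$, the Cauchy–Schwarz inequality gives $\|(Gu)_J\|_2^2\le\mu\|u\|_G^2$ for every $u$. Consequently, for $\tau>0$,
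$$\#\{l:|(Gu)_l|\ge\tau\}\le\mu\|u\|_G^2/\tau^2\quad\text{whenever the right side is less than }d.\tag{20}$$

**Lemma A.1.** Under Condition 3.1, the Gram matrix of $N$ rows is $\lfloor c_1N/\log p\rfloor$-regular with probability at least $1-2\exp(-cN)$. The constant $c_1>0$ depends only on $M$ and $K$.

*Proof.* We use the matrix deviation inequality of Liaw et al. (2017). If $Y$ has $N$ independent isotropic rows with sub-Gaussian norm at most $K$, and $\mathcal V$ is a set of unit vectors with Gaussian width $w(\mathcal V)$, then
$$\sup_{u\in\mathcal V}\big|\|Yu\|_2-\sqrt N\big|\le CK^2\{w(\mathcal V)+x\}$$
with probability at least $1-2\exp(-x^2)$. Take $\mathcal V=\{\Sigma^{1/2}u:\|u\|_\Sigma=1,\ \|u\|_1\le\sqrt{Md}\}$. Its width is at most $M\sqrt{2d\log(2p)}$. With $x=c\sqrt N$ and small $c$ and $c_1$, the deviation is at most $\sqrt N/4$, which implies regularity. ∎

The next lemma is the primal–dual witness argument of Wainwright (2009), also used by Li (2020).

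**Lemma A.2.** Assume the Gaussian model, Conditions 3.1–3.3 and $\phi\le1-\nu$, with $C_1$ large enough depending also on $\nu$. Let $G=\Sigma^n$. With probability at least $1-C/p$, the vectors $\hat\beta$ and $\hat\beta^*$ are unique and supported on $S$, and their KKT inequalities are strict outside $S$.

*Proof.* Solve both problems using only the columns in $S$, and let $R$ be either residual vector. It is a function of $(X_S,\epsilon)$. It satisfies $\|X_S^TR\|_\infty\le n\lambda$ and $\|P_S^\perp R\|_2\le\|\epsilon\|_2$. By Lemma A.1 and a chi-square bound, with probability at least $1-C/p$ the matrix $X_S$ has full rank and
$$\|R\|_2^2\le\mu ns\lambda^2+\|\epsilon\|_2^2\le Cn\sigma^2 .$$
For $l\notin S$, the Gaussian vector $X_l-X_S\Sigma_{S,S}^{-1}\Sigma_{S,l}$ is independent of $R$. A union bound gives
$$\max_{l\notin S}|X_l^TR|/n\le\phi\lambda+C\sigma\sqrt{\log p/n}<\lambda$$
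with probability at least $1-C/p$. So the restricted solutions are the unique solutions of the full problems. ∎

**Lemma A.3.** In the setting of Section 3.4, suppose that $\Sigma^n$ is $d$-regular with $d=\lfloor c_1n/\log p\rfloor$. For all sets $A,A'\not\ni j$ with at most $d/8$ elements,
$$X_A^Tv_A=0,\qquad\|X_{-j}^Tv_A\|_\infty\le n\lambda_j,\qquad\langle X_j,v_A\rangle\ge\|v_A\|_2^2\ge n/\mu,$$
$$\|v_A-v_{A'}\|_2^2\le\mu n\lambda_j^2\,|A\triangle A'| .$$

*Proof.* Write $G=\Sigma^n$. The KKT conditions of (3) are $(G\kappa^A)_l=-\lambda_jz_l^A$ for $l\ne j$, where $z_l^A=0$ on $A$ and $z_l^A\in\partial|\kappa_l^A|$ otherwise. They give the first two assertions and $\langle X_j,v_A\rangle\ge\|v_A\|_2^2$.

Comparison with the $j$th basis vector gives $\|\kappa^A\|_G^2\le G_{jj}\le\mu$. By (20), at most $\mu^2/\lambda_j^2\le d/8$ penalized coordinates of $\kappa^A$ are nonzero. So regularity applies to $\kappa^A$ and to $u=\kappa^A-\kappa^{A'}$. Since $\kappa_j^A=1$, we get $\|v_A\|_2^2\ge n/\mu$.

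Finally, $u_j=0$, so
$$\|u\|_G^2=-\lambda_j\sum_{l\ne j}(z_l^A-z_l^{A'})u_l .$$
The contribution of $A\cap A'$ is zero. Outside $A\cup A'$ it is nonpositive, by monotonicity of the subdifferential. Hence
$$\|u\|_G^2\le\lambda_j\|u_{A\triangle A'}\|_1\le\lambda_j\sqrt{\mu|A\triangle A'|}\,\|u\|_G,$$
which is the last assertion. ∎

### A.2 Proof of Lemma 3.1

The KKT condition is $G(b-T_Gb)=\lambda z$ with $z\in\partial\|T_Gb\|_1$. Subtract the conditions for two inputs $b,b'$ and take the inner product with $T_Gb-T_Gb'$. Monotonicity gives
$$\|T_Gb-T_Gb'\|_G^2\le(b-b')^TG(T_Gb-T_Gb'),$$
which proves nonexpansiveness.

Let $u=b-T_Gb$ and $J=\operatorname{supp}(b)$. Outside $J$ we have $z_lu_l=-|u_l|$, so
$$\|u\|_G^2=\lambda z^Tu\le\lambda(\|u_J\|_1-\|u_{J^c}\|_1).$$
Thus $\|u\|_1\le2\sqrt k\|u\|_2$, and regularity applies. It gives $\|u\|_G^2\le\mu k\lambda^2$ and $\|u\|_2\le\mu\sqrt k\lambda$. Now use (20) with $\tau=\lambda/2$. ∎

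### A.3 Proof of Lemma 3.2

Write $G(b-b^1)=\lambda z^1$ and $G(b^1-b^2)=\lambda z^2$, with $z^i\in\partial\|b^i\|_1$. Then $Ge=\lambda(z^2-z^1)$, and
$$\|e\|_G^2=\lambda\sum_l(z_l^2-z_l^1)e_l .$$
If $b_l=0$, the $l$th summand is
$$(z_l^2-z_l^1)(2b_l^1-b_l^2)=2(z_l^2b_l^1-|b_l^1|)+(z_l^1b_l^2-|b_l^2|)\le0 .$$
If $b_l\ne0$ and $l\notin B$, then $z_l^1=z_l^2=\operatorname{sgn}(b_l)$, and the summand is zero. If $l\in B$, it is at most $2|e_l|$. This proves the first bound.

For $l\in B$, we have $|b_l|\le|b_l-b_l^1|+|b_l^1-b_l^2|$, which proves the second. ∎

### A.4 Proof of Lemma 3.3

Let $u=\hat b-b^0$. Then
$$Gu+\lambda(\hat z-z^0)=\xi .\tag{21}$$
Every product $(\hat z_l-z_l^0)u_l$ is nonnegative. Outside $E$ we have $b_l^0=0$ and $|z_l^0|<1/2$, so the product is at least $|u_l|/2$. Taking the inner product of (21) with $u$ gives
$$\|u\|_G^2+\frac\lambda4\|u_{E^c}\|_1\le\xi_E^Tu_E .$$
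The right side is at most $\lambda\|u_E\|_1/4$, so $\|u\|_1\le2\sqrt{|E|}\,\|u\|_2$ and regularity applies. The right side is also at most $\|\xi_E\|_2\|u\|_2$. Hence
$$\|u\|_2\le\mu\|\xi_E\|_2,\qquad\|u\|_G^2\le\mu\|\xi_E\|_2^2 .$$
Restricting (21) to $E$ and using $\|(Gu)_E\|_2\le\sqrt\mu\,\|u\|_G$ gives the bound on $\hat z-z^0$.

Finally, for $l\in\operatorname{supp}(\hat b)\setminus E$, equation (21) gives $|(Gu)_l|\ge\lambda/4$. Apply (20) with $\tau=\lambda/4$, and note that $\|\xi_E\|_2^2\le|E|\lambda^2/16$. ∎
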